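# SIMULTANEOUS REDUCTION OF SMOOTH VECTOR PROGRAMS TO CONCAVE PROGRAMS

Claude

*Autonomous unpublished manuscript*

Smooth finite-dimensional vector programs with compact connected feasible sets are considered. Such a program becomes strongly concave, after multiplying the constraints by positive functions, adding quadratic slack variables and making one global change of coordinates, if and only if a second-order condition with matrix multipliers holds at every feasible point. The same criterion applies to unconstrained programs on a connected domain whose criteria have compact upper level sets. For these, with at most three criteria, it is equivalent to stability of weak Wolfe duality. Fractional programs show that neither the matrix multipliers nor the slack variables can be omitted in general.

## 0. INTRODUCTION

The most direct way to obtain duality for a nonconcave program is to transform it into a concave one. For a single ratio this was done by Charnes and Cooper [2] and Schaible [3]. Tran Quoc Chien [1, 4.1] pointed out that several criteria cannot in general be made concave simultaneously, and he built duals on concavity or pseudoconcavity of Lagrangians instead. This leaves two questions. Which vector programs can be transformed? And does duality under generalized concavity cover anything besides concave programs in disguise?

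The second question also underlies the theory of invexity (see [4]–[6]). A concave vector function composed with a diffeomorphism satisfies Hanson's inequality, and the difficulty lies in the converse. For one function with compact upper level sets and a single nondegenerate critical point, the converse follows from Morse theory (see [7], and [8] for related results). For several functions Craven [5] gave second-order conditions for local invexity, and Li [9] convexified efficient frontiers by rescaling the criteria. We know of no earlier criterion for the existence of global coordinates in which all criteria and constraints are concave.

We give such a criterion for smooth data and strong concavity, under the compactness and connectedness assumptions above and with slack variables allowed. It is a local-to-global principle: if suitable coordinates exist near each point separately, then one system of coordinates serves for the whole enlarged program.

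Unconstrained programs and Wolfe duality are treated in Section 2, and constrained programs in Section 3. In Section 4 the criterion is written out for vector fractional programs, and two examples show its sharpness.

## 1. NOTATION AND PRELIMINARIES

**1.1.** *Smooth* means $C^\infty$, and diffeomorphisms are smooth. Inequalities between vectors, strict ones included, are componentwise. We put $e=(1,\dots,1)$ and $\Delta=\{\lambda\in R^p_+\mid \lambda e=1\}$. The Hessian $u''(x)$ is regarded both as a matrix and as a quadratic form $v\mapsto u''(x)(v)$. A *quadratic map* has quadratic forms as components.

**1.2.** A vector function is *strongly concave* if each component has a negative definite Hessian at every point. It is *proper* if each component has compact upper level sets.

**1.3.** Two elementary facts will be used repeatedly.

**1.3.1.** (Theorem of the alternative.) A linear system $A\xi>b$ is solvable if and only if $\lambda b<0$ for every $\lambda\in\Delta$ with $\lambda A=0$. If $A$ and $b$ depend continuously on a point of an open set and the system is always solvable, a partition of unity gives a smooth solution.

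**1.3.2.** (Finsler's lemma.) Let the quadratic forms $q$ and $b\ge0$ depend continuously on a point of a compact set. If $q(v)<0$ whenever $v\ne0$ and $b(v)=0$, then $q-Mb$ is negative definite on the whole set for all large $M$.

**1.4.** Let $u_1,\dots,u_r$ be smooth near $x\in R^n$, and let $E_1,\dots,E_r$ be subspaces of $R^n$. Unless they are specified, all $E_i=R^n$. The *multiplier cone* is

$$\Lambda(x)=\Big\{\lambda\in R^r_+\ \Big|\ \sum_i\lambda_iu_i'(x)=0\Big\}.$$

A *matrix multiplier* is a family of positive semidefinite matrices $Y_i$, with the range of $Y_i$ contained in $E_i$, such that

$$\sum_i\partial_ju_i(x)\,Y_i=0\qquad(j=1,\dots,n).$$

We consider three conditions at $x$.

**(C)** There is a quadratic map $\Gamma:R^n\to R^n$ such that $u_i''(x)(v)<u_i'(x)\Gamma(v)$ for all $i$ and all $v\in E_i\setminus\{0\}$.

**(M)** $\sum_i\operatorname{tr}(Y_iu_i''(x))<0$ for every nonzero matrix multiplier.

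**(S)** For every $\lambda\in\Lambda(x)\setminus\{0\}$ the form $\sum_i\lambda_iu_i''(x)$ is negative definite on $\bigcap_{\lambda_i>0}E_i$.

For a diffeomorphism $\Phi$ we have $(u_i\circ\Phi)''(v)=u_i''(\Phi'v)+u_i'\Phi''(v)$. So, when all $E_i=R^n$, condition (C) says that $u$ is strongly concave in some local coordinates at $x$. In this form it is essentially Craven's condition [5].

**1.5. Proposition.** Conditions (C) and (M) are equivalent, and they imply (S). If $\Lambda(x)$ is generated by linearly independent vectors, in particular if $\dim\Lambda(x)\le2$, all three are equivalent.

*Proof.* Condition (C) fails exactly when the affine space of families $\big((u_i'\Gamma-u_i'')|_{E_i}\big)_i$ misses the open cone of positive definite families. By separation, this means that some nonzero positive semidefinite family $(Y_i)$, with ranges in the $E_i$, satisfies $\sum_i\operatorname{tr}Y_i(u_i'\Gamma-u_i'')\le0$ for all $\Gamma$. This is the negation of (M). Taking $Y_i=\lambda_ivv^T$ in (M) gives (S).

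Now let (S) hold, let the independent vectors $\lambda^1,\dots,\lambda^s$ generate $\Lambda(x)$, and let $(Y_i)$ be a nonzero matrix multiplier. For every $a\in R^n$ the vector $(a^TY_ia)_i$ lies in $\Lambda(x)$. Its coordinates with respect to the $\lambda^j$ are therefore nonnegative quadratic forms $a^TW_ja$, and $Y_i=\sum_j\lambda_i^jW_j$. The range of $W_j$ lies in $E_i$ whenever $\lambda^j_i>0$. Hence

$$\sum_i\operatorname{tr}(Y_iu_i'')=\sum_j\operatorname{tr}\Big(W_j\sum_i\lambda^j_iu_i''\Big)<0 .\qquad\square$$

The last argument is the familiar one for tensor products with a simplex (cf. [14]).

## 2. REDUCTION OF UNCONSTRAINED PROGRAMS

**2.1.** In this section $X_0\subset R^n$ is nonempty, open and connected, and $f:X_0\to R^p$ is smooth and proper. We consider the program

$$f(x)\to\sup,\qquad x\in X_0.\tag{$\mathcal P_0$}$$

Its *stationary set* is $P=\{x\in X_0\mid\lambda f'(x)=0\text{ for some }\lambda\in\Delta\}$.

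We call $(\mathcal P_0)$ *reducible with $N$ slack variables* if there are positive definite quadratic forms $Q_1,\dots,Q_p$ on $R^N$ and a diffeomorphism $\Phi$ of an open ball onto $X_0\times R^N$ such that $\hat f\circ\Phi$ is strongly concave, where

$$\hat f_i(x,z)=f_i(x)-Q_i(z).$$

It is *reducible* if this holds for some $N$. The slack variables do not change the suprema, and the optimal solutions for $\hat f$ are the points $(x,0)$ with $x$ optimal for $f$.

**2.2. Theorem (Reduction).** Under the assumptions of 2.1, program $(\mathcal P_0)$ is reducible if and only if (M) holds at every point of $X_0$.

Condition (M) is vacuous outside $P$. We prepare the proof by four lemmas.

**2.3. Lemma.** Let (S) hold everywhere. Then each $\lambda f$, $\lambda\in\Delta$, has exactly one critical point, which is its strict global maximum. The set $P$ is compact.

*Proof.* The $f_i$ are bounded above, so $\lambda f$ is proper. Its critical points are nondegenerate local maxima. Every ascending gradient trajectory converges to one of them, and their basins are open and disjoint. Since $X_0$ is connected, there is only one.

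Fix $x_0\in X_0$. Every $x\in P$ satisfies $\lambda f(x)\ge\lambda f(x_0)$ for some $\lambda\in\Delta$. So $P$ is a closed subset of the compact set $\bigcup_i\{f_i\ge f_i(x_0)\}$. $\square$

**2.4. Lemma.** Let $\Psi$ be a diffeomorphism of a neighbourhood of the closed unit ball onto an open subset of $X_0$. Suppose that $f\circ\Psi$ is strongly concave and that $P\subset\Psi(B)$, where $B$ is the open unit ball. Then $(\mathcal P_0)$ is reducible with $N=0$.

*Proof.* We compress the exterior of the ball into a thin shell. Identify the domain of $\Psi$ with its image and write $r=|y|$. Fix $0<\varepsilon\le1/3$ such that the shell $1\le r\le1+\varepsilon$ lies in this chart.

For $y$ in the shell let $y^*$ maximize $\min_i(f_i-f_i(y))$ on $X_0$. By 1.3.1 we have $y^*\in P$, and $f(y^*)>f(y)$ because $y\notin P$. By concavity the vector $y-y^*$ decreases every $f_i$, and it increases $r$. Using 1.3.1 at the remaining points and a partition of unity, we obtain a smooth field $\xi$ on $X_0\setminus P$ with $f'\xi<0$ everywhere and $r'\xi>0$ on the shell.

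Normalize $\xi$ by $f_1'\xi=-1$, and let $\phi_t$ be its flow. Since $f_1$ is proper, a trajectory starting in $X_0\setminus B$ exists for all $t\ge0$ and reaches $\partial B$ in finite backward time. It meets $\partial B$ only once. Thus $(\theta,t)\mapsto\phi_t(\theta)$ is a diffeomorphism of $\partial B\times[0,\infty)$ onto $X_0\setminus B$.

Let $1<r_1\le1+\varepsilon$. Let $\tau(r)$ be smooth and nondecreasing, equal to $0$ for $r\le1$, and tending to $\infty$ as $r\uparrow r_1$. Put

$$\Phi(y)=y\quad(r\le1),\qquad\Phi(y)=\phi_{\tau(r)}(y)\quad(1\le r<r_1).$$

On each trajectory $\Phi$ is the reparametrization $t\mapsto t+\tau(|\phi_t(\theta)|)$, which has positive derivative and range $[0,\infty)$. Hence $\Phi$ is a diffeomorphism of $\{r<r_1\}$ onto $X_0$. It remains to choose $\tau$.

Write $k(y,t)=f_i(\phi_t(y))$ for $y$ in the shell. There are positive continuous functions $A(t),b(t)$ and constants $c,t_1>0$, common to all $i$, with the following properties: the second derivatives of $k$ have norm at most $A(t)$; $k_t\le-b(t)$; and $k_{yy}(v)\le-c|v|^2$ for $t\le t_1$. With $a=r'(y)v$,

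$$(f_i\circ\Phi)''(v)=k_{yy}(v)+2\tau'a\,k_{yt}v+k_{tt}\tau'^2a^2+k_t\Big(\tau''a^2+\tau'\,\frac{|v|^2-a^2}{r}\Big).$$

Put $H=1+(A+2A^2/c)/b$ and $E=2(A+c)/b$, and suppose that

$$\tau''\ge\tau'+H(\tau)\tau'^2,\qquad\tau'\ge E(\tau)\ \text{ whenever }\tau\ge t_1.\tag{2.4.1}$$

Since $r\le2$ and $2A\tau'|a||v|\le\frac c2|v|^2+\frac{2A^2}{c}\tau'^2a^2$, we get

$$(f_i\circ\Phi)''(v)\le k_{yy}(v)+\tfrac12(c-b\tau')|v|^2 .$$

The right side is at most $-\frac c2|v|^2$, both for $\tau\le t_1$ and for $\tau\ge t_1$.

To satisfy (2.4.1), take a smooth function $\omega\ge E$ on $[0,\infty)$ with $\omega'\ge H\omega$. Then $I(t)=\int_0^t\omega^{-1}$ is bounded. For a large constant $\mu$ define $\tau$ and $r_1$ by

$$I(\tau(r))=s(r):=\mu\exp\big(-1/(r-1)\big),\qquad s(r_1)=I(\infty).$$

Choose $\mu$ so large that $r_1\le1+\varepsilon$ and $(r_1-1)^2\le I(t_1)$. On $(1,r_1)$ we have $s'=s/(r-1)^2$ and $s''\ge s'$. Therefore $\tau'=\omega s'$ and

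$$\tau''=\omega s''+\omega'\omega s'^2\ge\tau'+H\tau'^2 .$$

If $\tau\ge t_1$, then $s'\ge1$, and so $\tau'\ge\omega\ge E$. $\square$

**2.5. Lemma.** Let $A\subset R^n$ be compact, and let the real function $G$ be smooth near $A$. Suppose that for all $a\in A$ and $b\in A\setminus\{a\}$

$$G''(a)\text{ is negative definite},\qquad G(b)<G(a)+G'(a)(b-a).\tag{2.5.1}$$

Then some smooth strongly concave function on $R^n$ coincides with $G$ near $A$.

*Proof.* Use Taylor's formula for close pairs and compactness for the others. This gives $c>0$ and a compact neighbourhood $U$ of $A$ such that

$$G(b)\le G(a)+G'(a)(b-a)-c|b-a|^2\qquad(a,b\in U).$$

Let $H$ be the minimum of the tangent affine functions of $G+c|\cdot|^2$ at the points of $U$. It is concave on $R^n$ and equals $G+c|\cdot|^2$ on $U$. Let $H_\delta$ be its mollification, and let $\chi$ be a cutoff function supported in $\operatorname{int}U$ and equal to $1$ near $A$. Then $\chi(H-H_\delta)\to0$ in $C^2$. So $H_\delta+\chi(H-H_\delta)-c|\cdot|^2$ has the required properties for small $\delta$. $\square$

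Extension and smoothing arguments of this kind are due to Ghomi [10], [11].

**2.6. Lemma.** Let (S) hold everywhere, and let $\Theta$ be a diffeomorphism of a neighbourhood of $P$ onto an open subset of $R^n$. Suppose that every component of $f\circ\Theta^{-1}$ satisfies (2.5.1) on $A=\Theta(P)$. Then $(\mathcal P_0)$ is reducible with $N=n+p+1$.

*Proof.* By Lemma 2.5 there is a smooth strongly concave $F:R^n\to R^p$ equal to $f\circ\Theta^{-1}$ near $A$. Fix a closed ball $K$ with $A\subset\operatorname{int}K$.

(i) *A map dominating $F$.* Lemma 2.4, applied to $f_1$ alone and a small ball about its maximum point, shows that $X_0$ is diffeomorphic to an open ball. A cutoff function therefore gives a smooth map $T_0:R^n\to X_0$ with $T_0=\Theta^{-1}$ and $f\circ T_0=F$ on an open set $U_0\supset A$.

If $\lambda\in\Delta$ and $\lambda f'(x)=0$, then $\Theta(x)$ is the maximum point of $\lambda F$. Hence $\lambda F(y)<\lambda f(x)$ for all $y\notin A$. By 1.3.1 there is a smooth $\xi$ on $(R^n\setminus A)\times X_0$ with

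$$f'(x)\,\xi(y,x)>F(y)-f(x).$$

Let $x(y,t)$ solve $\dot x=\xi(y,x)$, $x(y,0)=T_0(y)$. The vector $d(t)=f(x(y,t))-F(y)$ satisfies $\dot d+d>0$, so $d(t)\ge\exp(-t)\,d(0)$. By properness the solution exists for all $t\ge0$. For $y\in U_0\setminus A$ we have $d(t)\ge0$ throughout.

Take an open set $U_1\supset A$ with compact closure in $U_0$. For $y\in K\setminus U_1$ the trajectories stay in one compact set. Thus $\dot d+d\ge\kappa e$ with a common $\kappa>0$, and $d(t_0)\ge0$ for a common $t_0$. Let $\chi_0:R^n\to[0,1]$ be smooth, equal to $0$ on $U_1$ and to $1$ off $U_0$. Put $T=T_0$ on $U_1$ and $T(y)=x(y,t_0\chi_0(y))$ elsewhere. Then $T$ is smooth, and

$$\delta:=f\circ T-F\ge0\ \text{ on }K,\qquad\delta=0\ \text{ on }U_1 .$$

(ii) *An embedding of $K$.* Let $\chi\ge0$ be smooth, positive off $U_1$, and zero on an open set $U_2\supset A$. For $\varepsilon>0$ put $Z_i=(\delta_i+\varepsilon\chi^2)^{1/2}$. This is smooth on $K$, since it equals $\sqrt\varepsilon\,\chi$ on $U_1$. Define

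$$\iota(y)=\big(T(y);\,Z_1(y),\dots,Z_p(y),\,\chi(y),\,\chi(y)y\big)\in X_0\times R^N,\qquad Q_i(z)=z_i^2+\varepsilon|z|^2 .$$

Where $\chi>0$, the last $n+1$ coordinates determine $y$ smoothly. Near the points where $\chi=0$ we have $T=\Theta^{-1}$. So $\iota$ embeds $K$. Moreover

$$\hat f_i\circ\iota=F_i-\varepsilon\Big(\chi^2+\sum_j(\delta_j+\varepsilon\chi^2)+\chi^2(1+|y|^2)\Big).$$

Fix $\varepsilon$ so small that these functions are strongly concave on $K$.

(iii) *Thickening.* The stationary set of $\hat f$ is $P\times\{0\}=\iota(A)$. By 1.3.1 and a cutoff function there is a smooth $\eta:K\to R^{n+N}$ with $\hat f'(\iota(y))\eta(y)\ge0$ on $K$, and with strict inequality off $U_2$. Let $\nu(y):R^N\to R^{n+N}$ be a smooth frame of the orthogonal normal bundle of $\iota$, which is trivial because $K$ is a ball. Put

$$\Psi(y,t)=\iota(y)+\nu(y)t-\tfrac12M|t|^2\eta(y).$$

For $M=0$ the Hessian of $\hat f_i\circ\Psi$ at $(y,0)$ is negative definite in the $y$-directions, by (ii). For $y\in U_2$ it is negative definite in all directions. Indeed, there the normal space is $\{0\}\times R^N$, and $\hat f_i\circ\Psi=F_i(y)-Q_i(\nu(y)t)$.

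The last term of $\Psi$ adds the form $-M(\hat f_i'\eta)|t|^2$ to this Hessian. By 1.3.2 all the Hessians are negative definite along $K\times\{0\}$ for large $M$. Along this set $\Psi$ is injective and has invertible derivative. Hence $\Psi$ is a diffeomorphism, with $\hat f\circ\Psi$ strongly concave, near a thin closed ellipsoid containing $A\times\{0\}$ in its interior. Lemma 2.4, applied to the proper function $\hat f$, completes the proof. $\square$

**2.7. Proof of Theorem 2.2.** If $(\mathcal P_0)$ is reducible, then $\hat f$ satisfies (C) at $(x,0)$. Its derivatives with respect to $z$ vanish there. Restricting to directions in $R^n\times\{0\}$ gives (C), hence (M), for $f$ at $x$.

Conversely, let (M) hold everywhere. Then (C) and (S) hold too. Take a compact neighbourhood $V\subset X_0$ of $P$ and put

$$\rho(x,y)=f(y)-f(x)-f'(x)(y-x).$$

We look for $c>0$ and quadratic maps $R_{x,y}:R^n\to R^n$ such that

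$$\rho(x,y)+c|y-x|^2e\le f'(x)R_{x,y}(y-x)\qquad(x,y\in V).\tag{2.7.1}$$

Near a pair $(x_0,x_0)$ the constant choice $R=\Gamma/2$ works for some $c>0$, by (C). Let $x_0\neq y_0$. By Lemma 2.3, $\lambda\rho(x_0,y_0)<0$ whenever $\lambda\in\Delta$ and $\lambda f'(x_0)=0$. So 1.3.1 gives $\xi$ with $f'(x_0)\xi>\rho(x_0,y_0)$, and $R(v)=\xi|v|^2/|y_0-x_0|^2$ works near $(x_0,y_0)$. A finite partition of unity gives (2.7.1) with $R$ continuous in $(x,y)$. After halving $c$, Weierstrass' theorem allows us to take $R$ polynomial in $(x,y)$.

The map $y\mapsto y-x+R_{x,y}(y-x)$ is now polynomial and vanishes at $y=x$. Let $\sigma(y)\in R^l$ list the nonconstant monomials up to its degree, beginning with $y_1,\dots,y_n$. Then the map equals $\Pi(x)(\sigma(y)-\sigma(x))$ for a polynomial matrix $\Pi(x)$. Differentiation at $y=x$ gives $\Pi(x)\sigma'(x)=I$, and (2.7.1) becomes

$$f(y)\le f(x)+f'(x)\Pi(x)\big(\sigma(y)-\sigma(x)\big)-c|y-x|^2e\qquad(x,y\in V).\tag{2.7.2}$$

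For $\zeta\in R^{l-n}$ and $M>0$ put

$$\Theta(x,\zeta)=\sigma(x)+\big(I-\sigma'(x)\Pi(x)\big)(0,\zeta),\qquad\tilde f(x,\zeta)=f(x)-M|\zeta|^2e .$$

The function $\tilde f$ is proper, satisfies (S), and has stationary set $P\times\{0\}$.

We have $\Pi(x)\Theta'(x,0)(v,\zeta)=v$. Suppose $\Theta'(x,0)(v,\zeta)=0$. Then $v=0$ and $(0,\zeta)$ lies in the range of $\sigma'(x)$. This forces $\zeta=0$, because the first $n$ rows of $\sigma'(x)$ form the identity matrix. As $\Theta$ is also injective on the compact set $P\times\{0\}$, it is a diffeomorphism near this set.

For $x\in P$ the function $G=\tilde f\circ\Theta^{-1}$ satisfies $G'(\sigma(x))=f'(x)\Pi(x)$, and $G(\sigma(y))=f(y)$ for $y$ near $P$. So (2.7.2) gives the second part of (2.5.1) on $A=\sigma(P)$. Putting $y=x+tv$ in (2.7.2) and letting $t\to0$, we also get

$$G_i''(\sigma(x))(\sigma'(x)v)\le-2c|v|^2 .$$

In the new coordinates the Hessian of $|\zeta|^2$ at $\sigma(x)$ is positive semidefinite, and its kernel is the range of $\sigma'(x)$. By 1.3.2 the first part of (2.5.1) holds for large $M$.

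Lemma 2.6 now shows that $\tilde f$ is reducible, with some forms $Q_i(z)$. Hence $f$ is reducible, with the forms $M|\zeta|^2+Q_i(z)$. $\square$

**2.8. Theorem (Number of Slack Variables).** Under the assumptions of 2.1 let (S) hold everywhere. If $\operatorname{rank}f'(x)=p-1$ on $P$, then $(\mathcal P_0)$ is reducible with $N=n+p+1$. If $p\le2$, it is reducible with $N=0$, whatever the rank.

*Proof.* If $f'(x)=0$ for some $x$, which is always so for $p=1$, then $P=\{x\}$ and Lemma 2.4 applies to a small ball. We may therefore assume that $p\ge2$ and that the rank condition holds.

Put $y=(f_i-f_p)_{i<p}$ and write $L=\lambda f=f_p+\nu y$, where $\nu=(\lambda_i)_{i<p}$. By the implicit function theorem the critical point $x(\nu)$ extends smoothly to a neighbourhood of the simplex of the $\nu$'s. There $f_p'=-\nu y'$, so $y'$ has rank $p-1$. The derivative of $y(x(\nu))$ is the positive definite matrix $-y'(L'')^{-1}y'^T$. Thus $y\circ x$ embeds a convex neighbourhood of the simplex.

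A frame of the bundle $\ker y'(x(\nu))$ gives tubular coordinates $z$ vanishing on $P$, and $\Theta=(y,z)$ is a diffeomorphism near $P$. In these coordinates each $f_i$ differs from each $\lambda f$ by a linear function. Hence (2.5.1) follows from (S) and Lemma 2.3, and Lemma 2.6 applies.

For $p=2$ the set $\Theta(P)$ is a segment, and Lemma 2.4 applies directly to a thin ellipsoid around it. $\square$

**2.9.** With $\varphi(x,w)=f(x)-w$, the quasidifferentiable dual of [1, 3.3] is the Wolfe-type dual

$$w\to\inf,\qquad\mu(f(x)-w)\le0,\quad\mu f'(x)=0,\quad x\in X_0,\ \mu\in\Delta.\tag{$\mathcal D_0$}$$

*Weak duality* means that $f(x')>w$ holds for no $x'\in X_0$ and no feasible $(x,w,\mu)$. We call it *stable* if, for each compact $K\subset X_0$, it holds for $f+\delta$ whenever $\delta$ is smooth, supported in $K$ and sufficiently small in the $C^2$ norm.

**2.10. Theorem (Stable Duality).** Under the assumptions of 2.1, weak duality is stable if and only if (S) holds everywhere. If $p\le3$, or if $\operatorname{rank}f'\ge p-2$ on $P$, it is stable if and only if $(\mathcal P_0)$ is reducible.

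*Proof.* Weak duality is equivalent to every critical point $x$ of every $\mu f$ being a global maximum. Sufficiency is clear. For necessity, if $\mu f(x')>\mu f(x)$, take $w=f(x')-\varepsilon e$ with small $\varepsilon>0$.

By compactness, (S) survives the perturbations in 2.9. So it implies stability, by Lemma 2.3. Conversely, suppose that weak duality holds and that $\mu f''(x)$ is singular at a critical point $x$. Add $\varepsilon\chi(x')|x'-x|^2$ to each component, with a cutoff function $\chi$ equal to $1$ near $x$. Then $x$ remains critical and ceases to be a maximum.

In the two stated cases, $\Lambda(x)$ has dimension at most $2$ or is the whole orthant. Apply Proposition 1.5 and Theorem 2.2. $\square$

**2.11. Remark.**

**2.11.1.** Suppose that all Lagrangians $\lambda f$ are pseudoconcave, as in [1, Theorem 3.6], and that their critical points are nondegenerate. Then (S) holds. So, in the setting of 2.1 and for $p\le3$, this hypothesis covers only programs reducible to concave ones. For $p=4$ it covers more, see 4.4.

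**2.11.2.** Inequality (2.7.2) is Hanson's inequality [4] with a polynomial kernel. The degree of this kernel depends on $f$. Outside the cases of Theorem 2.8 we obtain no bound for $N$ in terms of $n$ and $p$.

## 3. REDUCTION OF CONSTRAINED PROGRAMS

**3.1.** Now let $X_0\subset R^n$ be open, and let $f:X_0\to R^p$ and $h:X_0\to R^m$ be smooth. Properness is no longer assumed. We consider the program

$$f(x)\to\sup,\qquad x\in D=\{x\in X_0\mid h(x)\ge0\},\tag{$\mathcal P$}$$

and suppose that $D$ is nonempty, compact and connected.

Given smooth positive functions $a_k$ near $D$ and positive definite forms $Q_1,\dots,Q_{p+m}$ on some $R^N$, put

$$\hat f_i(x,z)=f_i(x)-Q_i(z),\qquad\hat h_k(x,z)=a_k(x)h_k(x)-Q_{p+k}(z).$$

We call $(\mathcal P)$ *reducible* if, for some such choice, there is a diffeomorphism $\Phi$ of an open convex set onto a neighbourhood of $\{\hat h\ge0\}$ for which $\hat f\circ\Phi$ and $\hat h\circ\Phi$ are strongly concave. The resulting concave program has the same suprema as $(\mathcal P)$, and the optimal solutions correspond one to one.

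**3.2.** Conditions (C), (M) and (S) for $(\mathcal P)$ at $x\in D$ refer to the following family: the criteria $f_i$, with subspaces $R^n$, and the *active* constraints $h_k$, with subspaces $\ker h_k'(x)$.

**3.3. Theorem (Reduction).** Under the assumptions of 3.1, program $(\mathcal P)$ is reducible if and only if (M) holds at every point of $D$.

*Proof.* If $(\mathcal P)$ is reducible, then as in 2.7 the functions $f_i$ and $a_kh_k$ satisfy (C) on all of $R^n$. For an active constraint, $(a_kh_k)'=a_kh_k'$, and $(a_kh_k)''=a_kh_k''$ on $\ker h_k'$. This gives (C), hence (M), for $(\mathcal P)$.

Conversely, let (C) hold on $D$. For a quadratic map $\Gamma_j$ write $\nabla_j^2u=u''-u'\Gamma_j$. For a function $\alpha$ of one variable,

$$\nabla_j^2(\alpha\circ u)=\alpha'(u)\nabla_j^2u+\alpha''(u)(u')^2 .\tag{3.3.1}$$

By 1.3.2 and compactness there are $M,\varepsilon>0$, finitely many compact sets $V_j\subset X_0$ whose union $V$ is a neighbourhood of $D$, and maps $\Gamma_j$ with the following properties. On $V_j$ all $\nabla_j^2f_i$ are negative definite. For each $k$, either $h_k\ge\varepsilon$ on $V_j$, or $\nabla_j^2h_k-M(h_k')^2$ is negative definite on $V_j$.

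Define $\alpha$ by $\alpha(0)=0$ and

$$\alpha'(t)=\exp\Big(-Mt-\frac1{\varepsilon-t}\Big)\quad(t<\varepsilon),\qquad\alpha'(t)=0\quad(t\ge\varepsilon).$$

Then $\alpha''\le-M\alpha'$. By (3.3.1), $\nabla_j^2\alpha(h_k)$ is negative semidefinite on $V_j$, and it is negative definite where $h_k<\varepsilon$. Take a smooth $\beta$ equal to $0$ for $t\le\varepsilon/4$ and to $1$ for $t\ge\varepsilon/2$, and put

$$\tilde h_k=\alpha(h_k)+\delta\,\beta(h_k)f_1 .$$

For small $\delta>0$ the form $\nabla_j^2\tilde h_k$ is negative definite on all of $V_j$. On $\{h_k\le\varepsilon/2\}$ this follows by compactness, and elsewhere the form is at most $\delta\nabla_j^2f_1$. For small $\delta$ we also have $\tilde h_k=a_kh_k$ with $a_k$ smooth and positive on $V$.

It remains to make the functions proper. Choose $\kappa>0$ such that $\{x\in V\mid\tilde h(x)\ge-2\kappa e\}$ lies in $\operatorname{int}V$. Let $X_1$ be the component of $\{x\in V\mid\tilde h(x)>-2\kappa e\}$ containing $D$. Let $\psi$ be smooth, concave and nondecreasing on $(-2\kappa,\infty)$, zero on $[-\kappa,\infty)$, and tending to $-\infty$ at $-2\kappa$.

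Add the barrier $\sum_k\psi(\tilde h_k)$ to every component of $(f,\tilde h)$. The resulting function is proper on $X_1$, and by (3.3.1) it satisfies (C) with the same maps $\Gamma_j$. Theorem 2.2 supplies forms $Q_1,\dots,Q_{p+m}$ and a diffeomorphism $\Phi$ of a ball.

Restrict $\Phi$ to the open convex set where the last $m$ transformed components exceed $-\kappa$. On its image $\tilde h>-\kappa e$, so the barrier vanishes there. This image contains $\{\hat h\ge0\}$. $\square$

**3.4. Corollary (Rescaled Criteria).** Under the assumptions of 3.1 the following are equivalent.

(i) For some smooth functions $\alpha_i$ with $\alpha_i'>0$, the program with criteria $\alpha_i\circ f_i$ is reducible.

(ii) Condition (M) holds on $D$ when the criteria are given the subspaces $\ker f_i'(x)$.

In this case one can take $\alpha_i(t)=-\exp(-Mt)$ with $M$ large.

*Proof.* By (3.3.1), condition (C) on the kernels is unaffected by rescaling. So (i) implies (ii). If (ii) holds, then by 1.3.2 the exponentially rescaled program satisfies (C) near any given point of $D$ for all large $M$. Compactness gives a common $M$, and Theorem 3.3 applies. $\square$

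**3.5. Corollary.** Under the assumptions of 3.1 let $p\le2$, and let the gradients of the active constraints be linearly independent at every point of $D$. Then $(\mathcal P)$ is reducible if and only if the following holds. At every Kuhn–Tucker point $x$, for all its multipliers $u\in\Delta$, $v\ge0$, the Hessian of $uf+vh$ is negative definite on

$$\{d\in R^n\mid h_k'(x)d=0\text{ whenever }v_k>0\}.$$

*Proof.* In the multiplier cone $v$ is determined linearly by $u$. So the cone has dimension at most $2$, and Proposition 1.5 applies. $\square$

**3.6. Remark.** For $p=1$ the condition in 3.5 is the strong second-order sufficient condition of Robinson [12]; see also Kojima [13]. It is usually used to study a single local solution. Under the assumptions of 3.5, its validity at all Kuhn–Tucker points makes the entire program strongly concave in suitable coordinates, once slack variables are added.

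## 4. REDUCTION IN VECTOR FRACTIONAL PROGRAMMING

**4.1. Definitions.** Let $f_i$, $g_i>0$ and $h_k$ be smooth, and let $D$ be as in 3.1. With $q_i=f_i/g_i$ we consider the vector fractional program

$$q(x)\to\sup,\qquad x\in D.\tag{$p$}$$

For $x\in D$ put $w=q(x)$. Call a family of positive semidefinite matrices $U_i,V_k$, with $k$ ranging over the active constraints, *admissible* at $x$ if $V_k\nabla h_k(x)=0$ and

$$\sum_i\big(\partial_jf_i(x)-w_i\,\partial_jg_i(x)\big)U_i+\sum_k\partial_jh_k(x)V_k=0\qquad(j=1,\dots,n).$$

This is the dual constraint (4.4.3)(ii) of [1] with matrices in place of the multipliers.

**4.2. Theorem.** Program $(p)$ of 4.1 is reducible if and only if

$$\sum_i\operatorname{tr}U_i(f_i''-w_ig_i'')+\sum_k\operatorname{tr}V_kh_k''<2\sum_i\nabla q_i^TU_i\nabla g_i$$

at every $x\in D$, for every nonzero admissible family. It is reducible after rescaling the criteria as in 3.4 if and only if this holds for those nonzero admissible families which satisfy $U_i\nabla q_i=0$ for all $i$.

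*Proof.* At $x$ we have $g_iq_i'=f_i'-w_ig_i'$ and

$$g_iq_i''(v)=(f_i''-w_ig_i'')(v)-2(q_i'v)(g_i'v).$$

Put $Y_i=g_i(x)U_i$ in Theorem 3.3 and Corollary 3.4. $\square$

**4.3. Remark.** If all data are affine, the second criterion says that there is no nonzero admissible family with all $U_i\nabla q_i=0$. Take two ratios and independent active constraint gradients. By Proposition 1.5 the criterion then means that, for every nonzero multiplier, the gradients with positive coefficients span $R^n$. It fails for $q=(x_1/(1+x_2),\,-x_1)$ on $[-1,1]\times[0,1]$, at the point $(0,1/2)$.

**4.4. Example (Matrix Multipliers Are Needed).** For $s=0,1,2,3$ consider the quadratic fractional criteria

$$q_s(x)=\frac{(-1)^sx_1-x_2^2}{1-(-1)^s\big((\frac15-s^2)x_1+2sx_2\big)}=(-1)^sx_1+\tfrac15x_1^2-(x_2-sx_1)^2+O(|x|^3).$$

We claim that at $x=0$

$$\lambda\in\Delta,\quad v\ne0,\quad\lambda q'(x)v=0\quad\Longrightarrow\quad\lambda q''(x)(v)<0.\tag{4.4.1}$$

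This is clear if $v_1=0$. Otherwise $\sum_s(-1)^s\lambda_s=0$. Then $\lambda$ is a convex combination of vectors with weight $1/2$ on one even index $s$ and one odd index $t$, and

$$(v_2-sv_1)^2+(v_2-tv_1)^2\ge\tfrac12v_1^2>\tfrac25v_1^2 .$$

By compactness (4.4.1) holds on a closed disc $O$ about the origin. So on $O$ all Lagrangians are strictly pseudoconcave and (S) holds.

Now put $Y_s=\binom3s(1,s)^T(1,s)$. Third differences annihilate quadratic polynomials, so $\sum_s(-1)^sY_s=0$. Thus $(Y_s)$ is a matrix multiplier at the origin, and

$$\sum_s\operatorname{tr}\big(Y_sq_s''(0)\big)=\tfrac{16}5>0 .$$

Hence no program with these criteria and with the origin feasible is reducible.

The example can be made proper. Since $q_0+q_1<0$ on $\partial O$, the convex set $X_0=\{x\in O\mid q(x)>-2\kappa e\}$ has its closure in $\operatorname{int}O$ for small $\kappa$. Add $\sum_s\psi(q_s)$ to each criterion, with $\psi$ as in 3.3. The new Lagrangians are concave nondecreasing functions of $q$ with nonzero gradient in $q$, so (4.4.1) persists. Nothing changes near the origin. We obtain a proper program with four criteria, pseudoconcave Lagrangians and stable weak duality which is not reducible. The bound $p\le3$ in Theorem 2.10 is therefore sharp.

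**4.5. Example (Slack Variables Are Needed).** In the plane $x_1+x_2+x_3=1$ let $D$ be the triangle $\{x_j\le2/5,\ j=1,2,3\}$. On $D$ all $x_j\ge1/5$. For small $\varepsilon>0$ put

$$g(x)=1-\varepsilon\log\sum_j\exp(-x_j/\varepsilon),\qquad q_i(x)=-x_i/g(x)\quad(i=1,2,3).$$

*This program is reducible. But for small $\varepsilon$ there is no homeomorphism $\Phi$ of a plane convex set onto $D$ for which $q\circ\Phi$ is concave.*

*Proof.* The function $g$ is strongly concave on the plane and positive on $D$. With $\Gamma(v)=-2(g'v/g)\,v$ we have $q_i''-q_i'\Gamma=-q_ig''/g$, which is negative definite. Add to $\Gamma$ a small positive multiple of $|v|^2(x^0-x)$, where $x^0$ is the centre of $D$. Then (C) holds for the active constraints as well, and Theorem 3.3 applies.

Suppose that homeomorphisms $\Phi_\varepsilon:\Omega_\varepsilon\to D$ of the stated kind exist for a sequence $\varepsilon\to0$. The maps $W_\varepsilon=-q\circ\Phi_\varepsilon$ are convex. For $W\in R^3$ write

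$$s(W)=W_1+W_2+W_3,\qquad\gamma_j(W)=s(W)+W_j,\qquad\ell_j(W)=2s(W)-5W_j,$$

and put $\gamma=\min_j\gamma_j$. The images of the $W_\varepsilon$ converge to

$$\Sigma=\{W\mid\gamma(W)=1,\ \ell_j(W)\ge0\text{ for all }j\}.$$

No two distinct points of $\Sigma$ are comparable, because $\gamma$ is strictly increasing.

By John's theorem we may assume, after affine changes, that each $\Omega_\varepsilon$ lies between the discs of radii $1$ and $2$ about $0$. Pass to a subsequence along which the sets $\Omega_\varepsilon$ and the graphs of $W_\varepsilon$ converge in the Hausdorff metric. The limit of the graphs is a compact subset of $\Omega\times\Sigma$, with $\Omega$ convex, and it projects onto both factors.

Bounded convex functions are locally equi-Lipschitz in the interior. So over $\operatorname{int}\Omega$ this limit is the graph of a convex map $W$. Let $(y,\bar W)$ belong to it, with $y\in\partial\Omega$. Convexity gives $\lim_{t\uparrow1}W(ty)\le\bar W$. Both sides lie in $\Sigma$, so they are equal. Thus $W$ extends to a continuous convex map of $\Omega$ onto $\Sigma$.

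The surface $\Sigma$ consists of three polygons $\Sigma_j=\Sigma\cap\{\gamma_j=1\}$ in distinct planes. They meet pairwise along three edges issuing from one vertex. The set $\Omega_j=\{\gamma_j\circ W\le1\}=W^{-1}(\Sigma_j)$ is convex. On it a positive combination of the components of $W$ is constant, so $W$ coincides there with an affine map $A_j$. This map is injective, since $\Sigma_j$ is two-dimensional.

The sets $\Omega_j\cap\Omega_k$ are therefore segments on three distinct concurrent lines, given by affine equations $l_{jk}=0$. We have $A_j-A_k=l_{jk}v_{jk}$ with vectors $v_{jk}\ne0$. Since $W\ge A_k$ on $\Omega$, we may take $v_{jk}\ge0$. Evaluating the identity

$$l_{12}v_{12}+l_{23}v_{23}+l_{31}v_{31}=0$$

on each of the three lines shows that all $v_{jk}$ are parallel to one vector $v\ge0$, $v\neq0$. So $W$ is affine modulo $v$.

The points $W^1=(1,2,2)/6$ and $W^2=(2,1,2)/6$ lie in $\Sigma\cap\{\ell_3=0\}$, and $\gamma>1$ at their midpoint. At the midpoint of their preimages, $W$ therefore takes a value $\frac12(W^1+W^2)-tv$ with $t>0$. Since $\ell_3\ge0$ on $\Sigma$, we get $\ell_3(v)\le0$. By symmetry $\ell_j(v)\le0$ for all $j$. But $\sum_j\ell_j(v)=s(v)>0$, a contradiction. $\square$
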